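\documentclass[letterpaper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,parskip,float,booktabs}
\usepackage[colorlinks]{hyperref}
\floatstyle{boxed}
\newfloat{boxedalgorithm}{tbp}{loa}
\floatname{boxedalgorithm}{Algorithm}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\ket}[1]{\vert #1\rangle}
\newcommand{\bra}[1]{\langle #1\vert}
\newcommand{\C}{\mathbb C}
\newcommand{\Exp}{\mathbb E}
\newcommand{\Ug}{\mathrm U}
\newcommand{\Sp}{\mathrm{Sp}}
\newcommand{\Ins}{\textsc{Insert}}
\newcommand{\Era}{\textsc{Erase}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\cas}{cas}
\DeclareMathOperator{\Per}{Per}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\re}{Re}
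\DeclareMathOperator{\im}{Im}

\title{The Computational Power of the Jucys--Murphy Measurement}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Measuring the Jucys--Murphy operators on a product state produces a random standard Young tableau. Hung and Tsai use this tableau to test quantum state identity. For identical inputs, its distribution can be sampled by the Robinson--Schensted--Knuth algorithm. We ask whether there is also a classical algorithm for non-identical inputs, and prove two hardness results. Both hold when the inputs are computational basis states, so that any two are identical or orthogonal. First, if each input may be chosen after seeing the tableau built so far, the measurement is universal for quantum computation. Second, if all inputs are fixed in advance, the tableau can encode a Haar-random interferometer together with a BosonSampling outcome for it. Under the conjectures of Aaronson and Arkhipov, it therefore cannot be efficiently sampled classically to small total variation distance unless the polynomial hierarchy collapses.
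\end{abstract}

\section{Introduction}

The \textit{quantum state identity problem} is to decide whether $n$ unknown pure states agree. It was first studied under the exact promise that any two of them are identical or orthogonal \cite{KNY,BGVW}. Hung and Tsai \cite{HT} recently gave a sample-optimal algorithm for a relaxed promise. Their algorithm measures the commuting Jucys--Murphy operators $J_t=\sum_{s<t}(s\,t)$ on $\ket{\psi_1}\otimes\cdots\otimes\ket{\psi_n}$. The outcome is a standard Young tableau, and the value of $J_t$ is the content of the box containing $t$.

Their analysis needs only the range and the mean of each content, and the mean is a sum of fidelities. One may ask how complicated the whole tableau is. In the usual applications of Schur sampling the input is $\rho^{\otimes n}$, and the answer is simple. The tableau is distributed as the recording tableau of the Robinson--Schensted--Knuth (RSK) algorithm on a random word whose letter probabilities are the eigenvalues of $\rho$ \cite{Kup,OW}. Is there a classical algorithm that plays the role of RSK when the inputs differ?

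We study this question under the exact promise. The measurement is unitarily invariant, so the input can then be written as a word $x\in[d]^n$. Let $M_S$ be the projector onto the joint eigenspace of $J_1,\ldots,J_n$ indexed by the tableau $S$.

\begin{definition}[Tableau sampling]
For $x\in[d]^n$, let $p_x(S)=\bra{x}M_S\ket{x}$.
\begin{itemize}
\item \textbf{Offline:} Given $x$, output $S\sim p_x$.
\item \textbf{Online:} At time $t$, a classical controller chooses a letter $x_t$. A register $\ket{x_t}$ is appended, $J_t$ is measured, and the controller learns the new box.
\end{itemize}
\end{definition}

If $S$ has shape $\lambda$, and $f^\lambda$ is the number of standard tableaux of that shape, then
\[
p_x(S)=\frac{f^\lambda}{n!}\sum_{\pi\in\mathrm{Stab}(x)}\bra S\pi\ket S .
\]
Thus the offline problem is also strong Fourier sampling over $S_n$, in Young's orthogonal basis, from the coset state of a \emph{known} Young subgroup.

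There is some reason to expect both problems to be easy. For a fixed word, the shape at any single time $t$ is distributed as the RSK shape of a random shuffle of $x_1\cdots x_t$. Moreover, the controller cannot apply a gate, prepare a superposition, or choose what is measured.

\subsection{Our results}

We show that both problems are hard, under standard complexity assumptions. Table~\ref{tab} places them beside the classical cases.

\subsubsection{Universality of the online measurement}

\begin{theorem}[Informal statement of Theorem~\ref{thm:bqp}]
A polynomial-time classical controller with access to online tableau sampling decides exactly the problems in $\mathsf{BQP}$.
\end{theorem}

The main tool is a way to erase a letter by repeating it. A long run of the letter $c$ creates a long row that absorbs all earlier occurrences of $c$. The rows below it then describe the remaining letters, whose coherence is preserved. Making each run much longer or much shorter than the previous one would cost exponentially many registers. We show that run lengths in a decreasing arithmetic progression suffice.

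With erasure available, each letter can serve as a qubit. Erasing two letters and inserting two fresh ones performs a singlet/triplet measurement, and such measurements are universal by a theorem of Rudolph and Virmani \cite{RV}.

\subsubsection{Hardness of approximate offline sampling}

\begin{theorem}[Informal statement of Theorems~\ref{thm:boson} and~\ref{thm:hard}]
There is an explicit random word whose tableau approximately encodes a Haar-random unitary and a scattershot BosonSampling outcome for that unitary. Assume the two conjectures of Aaronson and Arkhipov on Gaussian permanents. If $p_x$ can be sampled classically to total variation distance $\eta$ in time $\poly(n,1/\eta)$, then the polynomial hierarchy collapses.
\end{theorem}

A word has no continuous parameters with which to specify an interferometer, so we let the measurement generate one. After many random letters from $[m]$, the state behaves like a matrix $G$ from the Gaussian unitary ensemble (GUE), with one row of the diagram for each eigenvector. A further letter $*$ occasionally lands in one of these rows, which loads a boson into that eigenvector. Short runs of letters then reveal $G$. Finally, erasing the letters of $[m]$ counts the bosons in the standard basis.

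\begin{table}[h]
\centering\small
\begin{tabular}{lll}
\toprule
Input & Output & Complexity\\
\midrule
$\rho^{\otimes n}$, or a randomly shuffled word & tableau & classical, by RSK\\
Word fixed in advance & one shape & classical, by RSK\\
Constant $d$, online & tableau & classical, by storing the Weyl register\\
Word fixed in advance (this work) & tableau & hard to approximate, under the conjectures of \cite{AA}\\
Word chosen online (this work) & tableau & universal for $\mathsf{BQP}$\\
\bottomrule
\end{tabular}
\caption{Simulating the Jucys--Murphy measurement. The third row uses the Clebsch--Gordan cascade of \cite{BCH} on a space of dimension $n^{O(d^2)}$.}
\label{tab}
\end{table}

\subsection{Discussion}

The closest earlier work concerns Jordan's permutational quantum computing \cite{Jor}, which places a permutation between two Schur transforms on qubits. Its amplitudes can be estimated classically \cite{HS}, and its output can be sampled classically when it is nearly sparse \cite{HST}. Freedman, Hastings, and Shokrian Zini \cite{FHS} showed that singlet/triplet measurements simulate the sampling version of that model. Moylett and Turner \cite{MT} implement BosonSampling with the Schur transform, but they apply the interferometer as a gate. Bravyi et al.\ \cite{BGHS} study the hardness of sampling from the character table of $S_n$. We know of no earlier proof of universality, or of hardness in total variation, for the tableau of a product state.

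Several ingredients are borrowed. The GUE limit for random words is in \cite{Joh,Kup}. Treating collective operators as oscillators goes back to Holstein and Primakoff; see \cite{KG} for qudits. Scattershot BosonSampling is due to Lund et al.\ \cite{Lund}. Generating a random reference frame and then calibrating it is an idea from \cite{RV}, and our repeat-until-success step resembles the forced measurements of \cite{BFN}.

Our results concern the full output of the measurement. They do not say that state identity is hard to decide from classical descriptions. The polynomial overheads are large, and the offline theorem needs inverse-polynomial accuracy. We leave open whether the offline measurement is universal, and whether the final shape alone can be sampled classically for non-orthogonal inputs.

\section{Preliminaries}

We use standard facts of representation theory, for which see \cite{GW}.

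\subsection{Weyl modules and labels}

We write $V_\lambda(W)$ for the Weyl module of the unitary group $\Ug(W)$, and $\Sp_\lambda$ for the Specht module. A subspace $W\subseteq\C^d$ gives an action of $\Ug(W)$ on $(\C^d)^{\otimes t}$. The \emph{label of $W$} is the observable that takes the value $\lambda$ on the $V_\lambda(W)$-isotypic component. Labels commute with permutations of the registers, and labels of nested or orthogonal subspaces commute with each other. The label of $\C^d$ is the shape of the tableau.

Both of the following decompositions are multiplicity-free. The module $V_\nu(W)\otimes W$ is the sum of the $V_{\nu'}(W)$ in which $\nu'$ is $\nu$ with one box added. The restriction of $V_\nu(W)$ to the unitary group of a hyperplane is the sum of the $V_{\nu'}$ with $\nu_i\ge\nu'_i\ge\nu_{i+1}$, a condition called interlacing.

If $\lambda$ has at most $m$ rows, put $h_i=\lambda_i+m-i$ and $\Delta(h)=\prod_{i<l}(h_i-h_l)$. Then
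\begin{equation}\label{eq:dim}
\frac{f^\lambda}{|\lambda|!}=\frac{\Delta(h)}{\prod_i h_i!},
\qquad
\dim V_\lambda(\C^m)=\frac{\Delta(h)}{\prod_{j<m}j!}.
\end{equation}

\begin{lemma}[A fresh letter]\label{lem:fresh}
Let $v\in(\C^d)^{\otimes t}$ be a unit vector of shape $\mu$ in which the letter $c$ does not occur. If $\lambda/\mu$ is a horizontal strip of size $L$, then $v\otimes\ket c^{\otimes L}$ has shape $\lambda$ with probability $f^\lambda/\big(f^\mu\binom{t+L}{L}\big)$.
\end{lemma}
\begin{proof}
The projector onto shape $\lambda$ is $\frac{f^\lambda}{(t+L)!}\sum_\pi\chi_\lambda(\pi)\pi$. Only $\pi\in S_t\times S_L$ have nonzero expectation. By character orthogonality, their contribution to the sum is $t!\,L!/f^\mu$ times the multiplicity of $\Sp_\mu\otimes\Sp_{(L)}$ in $\Sp_\lambda$. This multiplicity is one.
\end{proof}

\subsection{A Casimir estimate}

Let $E_{uv}$ be the sum of $\ket u\!\bra v$ over all registers. In an orthonormal basis, $[E_{ij},E_{kl}]=\delta_{jk}E_{il}-\delta_{il}E_{kj}$, and $E_{ii}$ counts the letter $i$. For $\omega\in\mathbb Z^m$, define
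\[
\cas(\omega)=\sum_i\omega_i(\omega_i+m+1-2i).
\]
The Casimir operator $\sum_{i,l}E_{il}E_{li}$ equals $\cas(\lambda)$ on $V_\lambda(\C^m)$. Every weight $\omega$ of this module is dominated by $\lambda$, meaning that $z_i:=\sum_{l\le i}(\lambda_l-\omega_l)\ge0$. On the weight space of $\omega$, the commutation relations and summation by parts give
\begin{equation}\label{eq:cas}
2\sum_{i<l}E_{il}^\dagger E_{il}=\cas(\lambda)-\cas(\omega)
=\sum_{i<m}z_i\,(\lambda_i-\lambda_{i+1}+\omega_i-\omega_{i+1}+2).
\end{equation}
For orthogonal subspaces $W,W'$, let $Y(W,W')=\sum_{i,l}E_{il}^\dagger E_{il}\succeq0$, where $i$ and $l$ range over orthonormal bases of $W$ and $W'$, respectively.

\begin{lemma}\label{lem:cut}
Let $j=\dim W$. Consider the joint eigenspace on which $W$, $W'$, and $W\oplus W'$ have labels $\mu$, $\nu$, and $\lambda$. Let $(\mu,\nu)$ denote concatenation, and put $z=\lambda_1+\cdots+\lambda_j-|\mu|$. Then $z\ge0$ and
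\[
2Y(W,W')=\cas(\lambda)-\cas(\mu,\nu)\ge z(\mu_j-\nu_1).
\]
If $z=0$, then $Y(W,W')=0$ and $\lambda=(\mu,\nu)$.
\end{lemma}
\begin{proof}
The operator $Y$ commutes with $\Ug(W)\times\Ug(W')$, so we may evaluate it on vectors of highest weight for both groups. There $2Y$ equals the left side of \eqref{eq:cas}, with $\omega=(\mu,\nu)$. Every term with $i\ne j$ on the right is at least $2z_i$, and the term $i=j$ is at least $z(\mu_j-\nu_1)$.

If $z=0$, moving a letter from $W'$ to $W$ would violate dominance. Hence $Y=0$, and \eqref{eq:cas} forces every $z_i$ to vanish.
\end{proof}

\section{Erasing a letter}

In this section, we show that the online measurement simulates a machine with one additional instruction.

\begin{definition}[Weyl machine]
The machine holds a set $\Lambda$ of live letters, a partition $\nu$, and a unit vector $\xi\in V_\nu(\C^\Lambda)$. Initially $\Lambda=[d]$ and $\nu=\emptyset$. For $c\in\Lambda$ there are two instructions.
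\begin{itemize}
\item $\Ins(c)$ decomposes $\xi\otimes\ket c$ under $\Ug(\C^\Lambda)$.
\item $\Era(c)$ removes $c$ from $\Lambda$ and decomposes $\xi$ under the smaller group.
\end{itemize}
In both cases, the machine measures and reports the new label $\nu'$, and keeps the normalized component in $V_{\nu'}$.
\end{definition}

\begin{boxedalgorithm}[H]
\caption{Simulation of the Weyl machine.}\label{alg:sim}
\textbf{Input:} At most $T$ instructions, possibly chosen adaptively, and $\eta\in(0,1)$.

\textbf{Output:} A partition after each instruction, or \texttt{fail}.

\textbf{Procedure:} Set $K=\lceil18T^3/\eta\rceil$, $N_i=(T+2-i)K$, and $j=0$. For each instruction:
\begin{enumerate}
\item For $\Ins(c)$, append $c$ once. For $\Era(c)$, increase $j$ by one and append $N_j$ copies of $c$. Let $\lambda$ be the resulting shape.
\item If $j\ge1$, check that $\lambda_j\ge N_j-K/2$, and that $\lambda_1+\cdots+\lambda_j$ equals the total number of occurrences of erased letters in the word. If either check fails, return \texttt{fail}.
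\item Report $(\lambda_{j+1},\lambda_{j+2},\ldots)$.
\end{enumerate}
\end{boxedalgorithm}

\begin{theorem}[Erasure]\label{thm:erase}
If the Weyl machine reports a sequence of partitions with probability $p$, then Algorithm~\ref{alg:sim} reports that sequence, without failing, with probability between $(1-\eta)p$ and $p$.
\end{theorem}
\begin{proof}
Let $W$ be the span of the $j$ erased letters. We maintain the invariant that, until a failure, the physical state is $\Phi(\xi)$. Here $\xi$ is the state of the Weyl machine after the same reports, and $\Phi$ is a $\Ug(\C^\Lambda)$-equivariant isometry. By the second check and Lemma~\ref{lem:cut}, the image of $\Phi$ is killed by every $E_{il}$ with $i$ erased and $l$ live. On this image, $W$ has label $\mu=(\lambda_1,\ldots,\lambda_j)$, with $\mu_j\ge N_j-K/2\ge3K/2$.

Append the letters for the next instruction, and postpone their measurements. Decompose the state according to the label of the letters that are live after this instruction:
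\[
\sum_{\nu'}\sqrt{p_{\nu'}}\,w_{\nu'},\qquad\|w_{\nu'}\|=1.
\]
The $p_{\nu'}$ are the transition probabilities of the Weyl machine. Each $w_{\nu'}$ is the image of the corresponding new machine state under an equivariant isometry.

Let $M$ be the projector of a tableau that passes the checks. By Lemma~\ref{lem:cut}, $Mw_{\nu'}=0$ unless $\nu'$ is the reported partition. Since $M$ commutes with $\Ug(\C^d)$, Schur's lemma shows that the invariant is restored. It remains to show that each $w_{\nu'}$ fails the checks with probability at most $18T^2/K\le\eta/T$. Note that $\nu'_1\le T\le K/4$.

\emph{Insertion.} We may assume $j\ge1$. For $i$ erased and $l$ live, $E_{il}$ acts on $w_{\nu'}\in\mathrm{image}(\Phi)\otimes\C^\Lambda$ only through the last register. Hence $Y(W,\C^\Lambda)$ has expectation $j$. A failure means $z\ge1$ in Lemma~\ref{lem:cut}, and then $Y\ge K/2$. By Markov's inequality, this has probability at most $2j/K$.

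\emph{Erasure.} Let $j$ and $W$ have their values before the instruction. Write $w_{\nu'}=v\otimes\ket c^{\otimes N}$, where $N=N_{j+1}$ and $v\in\mathrm{image}(\Phi)$ contains $h<T$ copies of $c$. Let $\mu'$ be the label of $W^+=W\oplus\C\ket c$.

We first bound $z=N+h-\mu'_{j+1}$, which is zero if $j=0$. Since $E_{ic}v=0$ for erased $i$, the operator $Y(W,\C\ket c)$ has expectation $jN$. By Lemma~\ref{lem:cut}, it is at least $z(\mu_j-N-h)/2\ge zK/8$. Therefore
\[
\Pr[\mu'_{j+1}<N-K/2]\le\Pr[z>K/2]\le\frac{16jN}{K^2}\le\frac{16T^2}{K}.
\]
Next consider $Y(W^+,\C^{\Lambda\setminus\{c\}})$. Its expectation is $\sum_l\|E_{cl}v\|^2$, summed over the other live letters. If $l$ occurs $r_l$ times, then $E_{cl}$ acts on the weight space of $v$ as a $0/1$ matrix with column sums $r_l$ and row sums $h+1$. The expectation is thus at most $(h+1)\sum_lr_l\le T^2$. If $\mu'_{j+1}\ge N-K/2$ and the second check fails, Lemma~\ref{lem:cut} makes this operator at least $K/2$. This has probability at most $2T^2/K$.

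Outside these two events, the new shape is $(\mu',\nu')$ and both checks pass.
\end{proof}

\paragraph{Complexity of Algorithm~\ref{alg:sim}.}
The word has length $O(T^5/\eta)$. If the instructions are fixed in advance, then so is the word.

\section{Universality of the online measurement}

A \emph{singlet/triplet computation} starts with $r$ singlet pairs. A polynomial-time classical controller repeatedly chooses two of the $2r$ qubits and measures their swap operator projectively. The resulting bounded-error class is called $\mathsf{STP}$ \cite[Definition~1]{FHS}. We use the theorem of Rudolph and Virmani \cite{RV} that $\mathsf{STP}=\mathsf{BQP}$.

\begin{lemma}\label{lem:stp}
The Weyl machine exactly simulates a singlet/triplet computation with $r$ pairs and $g$ measurements, using $O(r(r+g))$ instructions in expectation.
\end{lemma}
\begin{proof}
We insert each letter at most once. Let $\Omega$ be the set of letters inserted and not yet erased. The state lies in the weight space of $V_\nu$ in which each letter of $\Omega$ occurs once. By Schur--Weyl duality, this space is $\Sp_\nu$ under the group $\Sym(\Omega)$ that permutes the \emph{letters}.

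For $c\in\Omega$, the instruction $\Era(c)$ measures the decomposition of $\Sp_\nu$ under $\Sym(\Omega\setminus\{c\})$. For a fresh letter $c$, the instruction $\Ins(c)$ with outcome $\nu'$ applies a $\Sym(\Omega)$-equivariant map $\Sp_\nu\to\Sp_{\nu'}$. By the branching rule, this map is a multiple of the unique inclusion. By Lemma~\ref{lem:fresh}, the outcome has probability
\[
\frac{f^{\nu'}}{(|\Omega|+1)f^\nu}\ge\frac1{|\Omega|+1}.
\]
Erasing $c$ immediately afterwards restores the previous state up to a phase. We can therefore \emph{force} any desired box: insert a fresh letter, and erase it and try again if the box is wrong. We will have $|\Omega|<2r$ at each such step, so at most $2r$ attempts are needed in expectation.

Identify $\Sp_{(r,r)}$ with the spin-zero subspace of $2r$ qubits indexed by $\Omega$. Forcing the shapes $(1),(1,1),(2,1),(2,2),\ldots,(r,r)$ prepares the Young basis vector in which the letters numbered $2i-1$ and $2i$ share a column, for every $i$. Each such pair is antisymmetric, so this vector is the product of $r$ singlets.

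To measure the swap of $a,b\in\Omega$, erase $a$ and then $b$. The first outcome must be $(r,r-1)$. The second is $(r,r-2)$ or $(r-1,r-1)$, according to whether the two removed boxes share a row or a column. These two components of $\Sp_{(r,r)}$ are the $+1$ and $-1$ eigenspaces of the transposition $(a\,b)$.

Now force the shapes $(r,r-1)$ and $(r,r)$, and give the two new letters the names $b$ and $a$. This embeds the state back into $\Sp_{(r,r)}$, equivariantly for $\Sym(\Omega\setminus\{a,b\})$. Each of the two components has multiplicity one, so the embedding is the original inclusion up to a phase. The net effect is the projective measurement of $(a\,b)$.
\end{proof}

\begin{theorem}[Universality]\label{thm:bqp}
A language is in $\mathsf{BQP}$ if and only if it can be decided with bounded error by a randomized polynomial-time controller with access to online tableau sampling over an alphabet of polynomial size.
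\end{theorem}
\begin{proof}
For the forward direction, combine $\mathsf{STP}=\mathsf{BQP}$ with Lemma~\ref{lem:stp}. Stop after a large constant times the expected number of instructions, and apply Theorem~\ref{thm:erase}. Conversely, a quantum computer can measure $J_t$ by applying the Schur transform \cite{BCH}, reading the shape, and undoing the transform.
\end{proof}

\section{Hardness of approximate offline sampling}

Fix integers $m\ge4$ and $1\le k\le m$, and put $\theta=k/(m+k)$. For an $m\times m$ unitary $U$, the \emph{scattershot distribution} on pairs $a,b\in\mathbb N^m$ with equal sums $|a|=|b|$ is
\begin{equation}\label{eq:Q}
Q_U(a,b)=(1-\theta)^m\theta^{|a|}\cdot\frac{|\Per U_{b,a}|^2}{\prod_i a_i!\,b_i!}.
\end{equation}
Here $U_{b,a}$ repeats row $i$ of $U$ $b_i$ times and column $i$ $a_i$ times. Thus the input occupation numbers $a_i$ are independent geometric variables with $\Exp|a|=k$, and $b$ is a BosonSampling outcome for that input.

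A GUE matrix is a Hermitian matrix $G$ with density proportional to $e^{-\tr G^2/2}$. Its eigenvector matrix $U$, with the eigenvalues in decreasing order and random column phases, is Haar-distributed and independent of the eigenvalues. We write $Q_G=Q_U$. Let $\mathcal G$ be the group generated by complex conjugation and by conjugation with diagonal unitaries. It preserves the GUE, and $Q_{\gamma G}=Q_G$ for $\gamma\in\mathcal G$.

\begin{theorem}\label{thm:boson}
Given $m$, $k$, and $\eta\in(0,1)$, a randomized classical algorithm can choose a word $x$, receive one sample from $p_x$, and output $(\widehat G,a,b)$, all in time $\poly(m/\eta)$, with the following guarantee. There is a coupling with a GUE matrix $G$ and a pair $(a',b')\sim Q_G$ under which, with probability at least $1-\eta$,
\[
\|\widehat G-G\|\le\eta\qquad\text{and}\qquad(a,b)=(a',b').
\]
\end{theorem}

By Theorem~\ref{thm:erase}, it suffices to give a nonadaptive program for the Weyl machine. The program has a parameter $N$, a multiple of $m+k$. We write $y\lesssim y'$ if $y\le(m/\eta)^{O(1)}y'$, and call a quantity \emph{negligible} if its size is $\lesssim N^{-c}$ for an absolute constant $c>0$. We take $N$ to be a sufficiently large polynomial in $m/\eta$.

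\begin{boxedalgorithm}[H]
\caption{BosonSampling on the Weyl machine.}\label{alg:boson}
\textbf{Input:} $m,k,N$. The alphabet is $[m]\cup\{*\}$. Set $L=\theta N$ and $R=\lceil N^{2/3}\rceil$.

\textbf{Output:} Vectors $a,b$ and shapes $\sigma^J$.

\textbf{Procedure:}
\begin{enumerate}
\item Insert a $\mathrm{Poisson}(mN)$ number of independent uniform letters from $[m]$. Call the shape $\mu$.
\item Insert $*$ a total of $L$ times. Write the shape as $\lambda=(\mu_1+a_1,\ldots,\mu_m+a_m,L-|a|)$.
\item For each $J\subseteq[m]$ with $1\le|J|\le3$: insert each letter of $J$ $R$ times, record the shape $\sigma^J$, and then insert each letter of $[m]\setminus J$ $R$ times.
\item Erase $m,m-1,\ldots,1$. For $0\le s\le m$, let $\beta_s$ be the length of row $s+1$ at the point in this step when the live letters are $[s]\cup\{*\}$. Set $b_s=\beta_{s-1}-\beta_s$.
\end{enumerate}
\end{boxedalgorithm}

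\subsection{Generating the interferometer and the bosons}

Call $G$ \emph{typical} if $\|G\|\le P$ and the following are all at least $1/P$: the gaps between its eigenvalues and, for distinct indices,
\[
|G_{jl}|,\qquad|\im(G_{jl}G_{lp}G_{pj})|,\qquad|\im(G_{jl}G_{lp}G_{pq}G_{qj})|.
\]
For a suitable $P=\poly(m/\eta)$, a GUE matrix is typical with probability at least $1-\eta$. Indeed, the entries above the diagonal are independent complex Gaussians, so each displayed product has a uniform phase independent of its modulus. For the gaps, the eigenvalues form a determinantal process with density at most $m$. Its two-point function is at most the product of the densities, so a gap below $1/P$ has probability $O(m^2/P)$.

\begin{lemma}\label{lem:gue}
One can couple $\mu$ with a GUE matrix $G$, with eigenvalues $g_1>\cdots>g_m$ and eigenvectors $u_1,\ldots,u_m$, so that the following hold.
\begin{enumerate}
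\item The law of the output is unchanged if the state after Step~1 is replaced by the highest-weight vector of $V_\mu(\C^m)$ for the basis $u_1,\ldots,u_m$.
\item With probability $1-O(\eta)$, $G$ is typical and $\mu_i+m-i=\lfloor N+\sqrt N g_i\rfloor$ for all $i$.
\end{enumerate}
\end{lemma}
\begin{proof}
Averaged over the random letters, the state given $\mu$ is invariant under $\Ug(\C^m)$. It is therefore maximally mixed on $V_\mu(\C^m)$, and so equals the average of the highest-weight states over a Haar-random basis. This proves the first claim for any coupling of $\mu$ and $g$, with the basis drawn independently.

The probability of $\mu$ is $e^{-mN}N^{|\mu|}f^\mu\dim V_\mu(\C^m)/|\mu|!$. With $h_i=\mu_i+m-i$, formula \eqref{eq:dim} turns this into
\[
\frac{\Delta(h)^2}{N^{\binom m2}\prod_{j<m}j!}\prod_i\frac{e^{-N}N^{h_i}}{h_i!}.
\]
The density of $g$ is $\Delta(g)^2\prod_i\varphi(g_i)/\prod_{j<m}j!$, where $\varphi$ is the standard normal density. Consider a cube $\{g:\lfloor N+\sqrt Ng\rfloor=h\}$ that contains a typical spectrum. On this cube the density is constant up to negligible relative error. By Stirling's formula, the mass of the cube equals the displayed probability up to negligible relative error. A maximal coupling of $h$ and $\lfloor N+\sqrt Ng\rfloor$ proves the second claim.
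\end{proof}

In the next three lemmas, we fix $\mu$ and $G$ as in the second claim and make the replacement in the first. Then $|\mu_i-N|\lesssim\sqrt N$ and $\mu_i-\mu_{i+1}\ge\sqrt N/(2P)$ for $i<m$. Put $\kappa=|a|$.

\begin{lemma}\label{lem:load}
Every $a\in\mathbb N^m$ with $\kappa\le m/\eta$ occurs with probability $(1-\theta)^m\theta^\kappa$, up to negligible relative error.
\end{lemma}
\begin{proof}
The gaps of $\mu$ exceed $\kappa$, and $L\le N/2\le\mu_m$, so $\lambda/\mu$ is a horizontal strip. By Lemma~\ref{lem:fresh} and \eqref{eq:dim}, its probability is
\[
\frac{L!}{(L-\kappa)!}\cdot\frac{\Delta(h+a)}{\Delta(h)}\cdot
\prod_{i=1}^m\frac{h_i!\,(h_i+a_i+1-L+\kappa)}{(h_i+a_i+1)!}.
\]
Up to negligible relative errors, the three factors are $L^\kappa$, $1$, and $(N-L)^m/N^{m+\kappa}$.
\end{proof}

Under \eqref{eq:Q}, Markov's inequality gives $\kappa\le m/\eta$ with probability at least $1-\eta$. We now also fix such an $a$. Inserting $*$ commutes with $\Ug(\C^m)$. Hence the state $\xi\in V_\lambda(\C^{m+1})$ after Step~2 is still a highest-weight vector of weight $\mu$ for $\Ug(\C^m)$, in the basis $(u_i)$. It contains exactly $L$ stars.

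Let $\phi$ be the word inserted in Step~3. The outcomes of Steps~3 and~4 are the values of commuting observables on $\xi\otimes\phi$. We may therefore compute the law of any of them without measuring the others.

\subsection{Reading the interferometer}

\begin{lemma}\label{lem:read}
From the shapes $\sigma^J$ one can efficiently compute a matrix that, with probability at least $1-\eta$, is within negligible distance of $\gamma G$ for some $\gamma\in\mathcal G$.
\end{lemma}
\begin{proof}
We first estimate the spectrum of the principal submatrix $G_J$, adapting an argument of O'Donnell and Wright \cite{OW}. When $\sigma^J$ is recorded, the letters inserted so far in Step~3 have counts given by the diagonal matrix $D=qRI+RI_J$. Here $q$ is the number of sets already processed, and $I_J$ is the coordinate projector. Put
\[
H=\sum_i\mu_i\ket{u_i}\!\bra{u_i}=NI+\sqrt N\,G+O(m),
\]
and let $y$ be the spectrum of $H+D$ in decreasing order.

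Let $\mu'$ be the label of $\C^m$ at this time. For every unit vector $u\in\C^m$, the expectation of $E_{uu}$ is $\bra u(H+D)\ket u$. Applying dominance in an eigenbasis of $H+D$ shows that $\Exp\mu'$ dominates $y$, and so $\langle\Exp\mu',y\rangle\ge\|y\|^2$. Evaluating the Casimir operator on the product of $\xi$ and the inserted word gives
\[
\Exp\cas(\mu')=\cas(\mu)+2\tr(HD)+\tr D^2+(m-1)\tr D.
\]
Since $\|\mu'\|^2\le\cas(\mu')$ and $\|y\|^2=\tr(H+D)^2$, we obtain
\[
\Exp\|\mu'-y\|^2\le\Exp\|\mu'\|^2-\|y\|^2\le\sum_i(m+1-2i)\mu_i+(m-1)\tr D\lesssim N^{2/3}.
\]
By interlacing, $\sigma^J_i\ge\mu'_i$ for $i\le m$, and these differences sum to $L-\sigma^J_{m+1}\le\kappa$. Markov's inequality and a union bound now give $|\sigma_i^J-y_i|\lesssim N^{1/3}$ for all $J$ and $i\le m$, with probability at least $1-\eta$.

The two diagonal blocks of $H+D$ indexed by $J$ and its complement have spectra at distance at least $R/2$. Deleting an off-diagonal block of norm $e$ then moves each eigenvalue by at most $2e^2/R$ \cite{Mat}. Here $e\lesssim\sqrt N$, so the shift is $\lesssim N^{1/3}$. Consequently, the numbers
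\[
\frac{\sigma^J_i-N-(q+1)R}{\sqrt N},\qquad i\le|J|,
\]
are the eigenvalues of $G_J$ up to an error $\lesssim N^{-1/6}$.

It remains to recover $G$ from these spectra; compare \cite{RKT} for real matrices. The traces of $G_J$, $G_J^2$, and $G_J^3$ determine all $G_{jj}$, $|G_{jl}|$, and $\re(G_{jl}G_{lp}G_{pj})$. Using $\mathcal G$, assume that $G_{1j}>0$ for $j\ge2$. The triples containing $1$ then determine every $\re G_{jl}$, and hence every $|\im G_{jl}|$.

For distinct $j,l,p\ge2$, changing the sign of $\im G_{jl}$ changes $\re(G_{jl}G_{lp}G_{pj})$ by
\[
2\,|\im G_{jl}|\,|\im(G_{lp}G_{pj})|\ge2P^{-6},
\]
by typicality for the cycles $(1,j,l)$ and $(1,l,p,j)$. Changing two of the three signs has the same effect as changing the third. Thus the signs on each triple are determined up to a common flip. Using $\mathcal G$ again, take $\im G_{23}>0$. The triples $(2,3,l)$ and then $(2,j,l)$ determine all other signs. Every quantity by which we divide, or whose square root we take, is at least $P^{-O(1)}$, so the errors remain negligible.
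\end{proof}

\subsection{Counting the bosons}

\begin{lemma}\label{lem:count}
The law of $b$ is within negligible total variation distance of $|\Per U_{b,a}|^2/\prod_ia_i!\,b_i!$, where $U$ has columns $u_1,\ldots,u_m$.
\end{lemma}
\begin{proof}
We work in $V_\lambda(\C^{m+1})\otimes(\C^{m+1})^{\otimes n'}$, where $n'\lesssim N^{2/3}$ is the length of $\phi$. Every weight of this space has at least $L-\kappa$ stars. For $0\le i\le\kappa$, let $\mathcal W_i$ be the subspace with $L-\kappa+i$ stars, so that $\xi\otimes\phi\in\mathcal W_\kappa$. All operator norms below are taken on these subspaces.

On $\mathcal W_i$ the first tensor factor has at most $L$ stars. By interlacing, its label for $\C^m$ is within $\kappa$ of $(\lambda_1,\ldots,\lambda_m)$ in each row. Hence $\|E_{uu}-N\|\lesssim N^{2/3}$ for all unit vectors $u\in\C^m$. By polarization, $\|E_{lj}\|\lesssim N^{2/3}$ for distinct $l,j\in[m]$.

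\emph{Number operators.} For $u\in\C^m$ and $s\in[m]$, define
\[
B_u=\frac{E_{u*}}{\sqrt{N-L}},\qquad Y_s=\sum_{j\le s}B_j^\dagger B_j,\qquad Z_s=E_{**}-\tau_{s+1},
\]
where $\tau$ is the label of $\C^s\oplus\C\ket*$. The last row $\tau_{s+1}$ is the least number of stars in $V_\tau$. Thus $Z_s$ takes values in $\{0,\ldots,i\}$ on $\mathcal W_i$. Step~4 measures $Z_s=b_1+\cdots+b_s$ for every $s$.

Suppose that $\C^s$ has label $\alpha$, there are $\ell$ stars, and $Z_s=z$. The numbers $\tau_j-\alpha_j$ for $j\le s$ are nonnegative and sum to $z$. Lemma~\ref{lem:cut} gives
\[
2(N-L)Y_s=\sum_{j\le s}(\tau_j-\alpha_j)(\tau_j+\alpha_j+s+2-2j)-z(2\ell-z-s).
\]
Since $|\alpha_j-N|\lesssim N^{2/3}$, $|\ell-L|\le\kappa$, and $N-L\ge N/2$, the norm $\|Y_s-Z_s\|$ is negligible. In particular, $\|B_j\|\lesssim1$.

For $l\le s$, the operator $B_l$ preserves $\tau$ and removes one star, so $Z_sB_l=B_l(Z_s-1)$. For $l>s$, the commutator
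\[
[Y_s,B_l]=-\frac1{N-L}\sum_{j\le s}E_{lj}B_j
\]
has negligible norm, and hence so does $[Z_s,B_l]$.

\emph{Extracting the bosons.} Define $\Theta_i:\mathcal W_i\to\C^m\otimes\mathcal W_{i-1}$ by $\Theta_iw=i^{-1/2}\sum_l\ket l\otimes B_lw$. Let $\Theta:\mathcal W_\kappa\to(\C^m)^{\otimes\kappa}\otimes\mathcal W_0$ be the composition of these maps. We have $\Theta_i^\dagger\Theta_i=Y_m/i$, so $\|\Theta\|$ is at most $1$ plus a negligible quantity.

The word $\phi$ has no stars, so $\Theta(\xi\otimes\phi)=(\Theta\xi)\otimes\phi$. On $V_\lambda$ alone the same estimates hold, and there $Z_m=i$ on all of $\mathcal W_i$. Hence $\|\Theta\xi\|$ is negligibly close to $1$.

Let $Z'_s$ count how many of the $\kappa$ extracted registers lie in $\C^s$. Apply the commutation estimates to each $\Theta_i$ in turn, and use $Z_s=0$ on $\mathcal W_0$. This shows that $\varepsilon:=\max_s\|Z'_s\Theta-\Theta Z_s\|$ is negligible. If $\Pi_z$ and $\Pi'_{z'}$ are spectral projectors of $Z_s$ and $Z'_s$ for distinct integers $z,z'$, it follows that $\|\Pi'_{z'}\Theta\Pi_z\|\le\varepsilon$. Coherently recording $Z_s$ and then applying $\Theta$ is therefore within $2(\kappa+1)^2\varepsilon$ of applying $\Theta$ and then recording $Z'_s$.

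Make this exchange for $s=1,\ldots,m$, starting from $w=\xi\otimes\phi$. With $\Pi_b$ and $\Pi'_b$ denoting the joint spectral projectors, we find that the vectors $(\|\Theta\Pi_bw\|^2)_b$ and $(\|\Pi'_b\Theta w\|^2)_b$ are negligibly close in $\ell_1$. Both thus have total mass negligibly close to $1$. The first is bounded entrywise by $\|\Theta\|^2$ times the law of $b$. So the law of $b$ is negligibly close to that of the occupation numbers of the extracted registers in $\Theta\xi$.

\emph{The extracted state.} We have $\sum_l\ket l\otimes B_l=\sum_i\ket{\bar u_i}\otimes B_{u_i}$, and the operators $B_{u_i}$ commute. Therefore
\[
\Theta\xi=\sum_{|c|=\kappa}\ket{c}_{\bar U}\otimes\xi_c,
\qquad
\xi_c=\prod_i\frac{B_{u_i}^{c_i}}{\sqrt{c_i!}}\;\xi,
\]
where $\ket c_{\bar U}$ is the normalized symmetric state with $c_i$ particles in the mode $\bar u_i$. The vector $\xi_c$ has $L-\kappa$ stars, so it lies in $V_{\mu+a}(\C^m)$. Its weight in the basis $(u_i)$ is $\mu+c$.

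For $i<l$, we have $E_{u_iu_l}\xi=0$, and the commutation relations give
\[
E_{u_iu_l}\xi_c=\sqrt{c_l(c_i+1)}\,\xi_{c+e_i-e_l}.
\]
Thus $\sum_c\sum_{i<l}\|E_{u_iu_l}\xi_c\|^2\le m^2\kappa^2\|\Theta\xi\|^2$. If $c\ne a$ and $\xi_c\ne0$, then some $z_i$ in \eqref{eq:cas} is positive. The gaps of $\mu$ then give
\[
\sum_{i<l}\|E_{u_iu_l}\xi_c\|^2\ge\Big(\frac{\sqrt N}{2P}-\kappa\Big)\|\xi_c\|^2.
\]
Hence $\sum_{c\ne a}\|\xi_c\|^2$ is negligible, and the extracted state is negligibly close to $\ket a_{\bar U}$. The occupation numbers of that state in the standard basis have the claimed law.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:boson}]
Truncate Step~1 at $2mN$ letters, at negligible cost, and run Algorithm~\ref{alg:boson} through Algorithm~\ref{alg:sim}. The word is fixed before any measurement and has length $\poly(m/\eta)$. By Lemmas~\ref{lem:gue}, \ref{lem:load}, and~\ref{lem:count}, the pair $(a,b)$ can be coupled to agree with a sample from $Q_G$, except with probability $O(\eta)$.

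Let $\widehat G$ be the matrix of Lemma~\ref{lem:read}, transformed by a uniformly random $\gamma'\in\mathcal G$. Except with probability $O(\eta)$, it is within $\eta$ of $\gamma'\gamma G$. The product $\gamma'\gamma$ is uniform and independent of $G$ and of the sample. Thus $\gamma'\gamma G$ is a GUE matrix with the same scattershot distribution. Rescaling $\eta$ completes the proof.
\end{proof}

\subsection{Reduction from Gaussian permanents}

The problem $|\mathrm{GPE}|^2_\pm$ of \cite{AA} is the following. Given a $k\times k$ matrix $X$ of independent standard complex Gaussians, estimate $|\Per X|^2$ to within $\varepsilon k!$, with probability $1-\delta$, in time $\poly(k,1/\varepsilon,1/\delta)$. Aaronson and Arkhipov make two conjectures:
\begin{itemize}
\item estimating $\Per X$ to relative error $\varepsilon$, in the same average-case sense, is $\#\mathsf P$-hard;
\item $|\Per X|\ge\sqrt{k!}/\poly(k,1/\delta)$ with probability at least $1-\delta$.
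\end{itemize}
They prove that, under these conjectures, $|\mathrm{GPE}|^2_\pm\in\mathsf{FBPP}^{\mathsf{NP}}$ collapses the polynomial hierarchy.

We also use their Hiding Lemma \cite[Section~5]{AA}. For $m\ge(k^5/\delta)\log^2(k/\delta)$, it gives a $\mathsf{BPP}^{\mathsf{NP}}$ procedure that takes $X$ and succeeds with probability $1-O(\delta)$. Conditioned on success, its output is a Haar-random $m\times k$ isometry that contains $X/\sqrt m$ in a uniformly random set of rows, independent of the isometry.

\begin{theorem}\label{thm:hard}
Suppose that a classical algorithm samples $p_x$ to total variation distance $\eta$ in time $\poly(n,1/\eta)$, for every word $x\in[n]^n$. Then $|\mathrm{GPE}|^2_\pm\in\mathsf{FBPP}^{\mathsf{NP}}$.
\end{theorem}
\begin{proof}
We follow the argument of \cite{AA}, with an extra step because our sampler chooses its own interferometer. Take $m\ge4k^2$ large enough for the Hiding Lemma, and put $\omega=\varepsilon\delta/\sqrt k$.

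Divide the $m^2$ real coordinates of a Hermitian matrix into a grid of mesh $\rho$, and let $[G]$ be the cell containing $G$. If the eigenvalue gaps of $G$ are at least $1/P$, its eigenvectors vary by at most $\rho\poly(m,P)$ within the cell, up to phases. Also, $Q_U$ and $Q_{U'}$ are at distance at most $k\|U-U'\|$, because $\|U^{\otimes\kappa}-U'^{\otimes\kappa}\|\le\kappa\|U-U'\|$. So there is $\rho=1/\poly(m/\omega)$ such that $Q$ varies by at most $\omega$ over $[G]$, except with probability $\omega$ over $G$.

Run Theorem~\ref{thm:boson} and the assumed sampler with $\eta=\omega\rho/m^2$. In the coupling, $[\widehat G]=[G]$ except with probability $O(\omega)$. Let $q(C,a,b)$ be the probability that the resulting classical algorithm outputs the cell $C$ and the pair $(a,b)$. Let $w(C)$ be the GUE mass of $C$, which is a product of one-dimensional Gaussian integrals. Then
\begin{equation}\label{eq:avg}
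\Exp_G\sum_{a,b}\left|\frac{q([G],a,b)}{w([G])}-Q_G(a,b)\right|=O(\omega).
\end{equation}

Given $X$, hide it in an isometry. Complete the isometry to a Haar-random unitary $U$, placing its columns in a random set of positions. Draw an independent GUE spectrum $g$ and put $G=U\,\mathrm{diag}(g)\,U^\dagger$. Then $G$ is a GUE matrix and $U_{b,a}=X/\sqrt m$, where $a,b$ are indicator vectors of independent uniform $k$-subsets, independent of $G$.

By Markov's inequality, with probability $1-\delta$ the $(a,b)$ term of \eqref{eq:avg} is $O(\omega/\delta)\binom mk^{-2}$. Moreover,
\[
Q_G(a,b)=(1-\theta)^m\theta^km^{-k}|\Per X|^2,\qquad
(1-\theta)^m\theta^k\tbinom mk=\Omega(k^{-1/2}),\qquad
m^k/\tbinom mk=O(k!).
\]
Therefore $q([G],a,b)/w([G])$ determines $|\Per X|^2$ to within $O(\omega\sqrt k/\delta)\,k!=O(\varepsilon)\,k!$.

Stockmeyer's theorem \cite{Sto} approximates any output probability of a randomized polynomial-time algorithm to inverse-polynomial relative error in $\mathsf{FBPP}^{\mathsf{NP}}$. Apply it to $q([G],a,b)$ with relative error $\varepsilon\delta$. Since $\Exp|\Per X|^2=k!$, this adds an error of $O(\varepsilon)\,k!$, except with probability $O(\delta)$. Rescaling $\varepsilon$ and $\delta$ proves the theorem.
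\end{proof}

\end{document}
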